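# From Hoses to Hierarchies: Hardness and Approximation of Virtual Private Network with Asymmetric Tree Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the virtual private network problem one reserves capacity, at linear cost, for all traffic matrices that obey given bounds at the terminals. Constant-factor approximations are known for two extensions of the basic symmetric model. One allows different bounds on ingoing and outgoing traffic. The other places symmetric bounds on all sets of a hierarchy, of any depth.

We show that the two extensions together admit no constant-factor approximation, unless NP ⊆ BPP. Under this assumption, the best possible ratio is polynomial in the depth $k$ of the hierarchy. For every sufficiently large fixed $k$ the problem cannot be approximated within $c\sqrt k$, where $c>0$ is an absolute constant, and random sampling achieves expected ratio $O(k^2)$. The lower bound holds even if all receivers are located at one vertex and every bound on an inner set of the hierarchy is $0$ or $\infty$.

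*Key words:* virtual private network; robust network design; tree demands; hardness of approximation; randomized algorithms.

## 1. Introduction

The hose model [6, 9] describes uncertain traffic by bounding what each terminal can exchange with the others. A solution fixes one path for each pair of terminals and reserves enough capacity for every matrix within the bounds. With symmetric traffic, an optimal solution can be found in polynomial time [10].

Two refinements of the model are well understood.

* *Direction.* Each terminal has separate bounds on sending and receiving. This problem is APX-hard [12]. Grandoni, Rothvoß and Sanità [11] give a 2.80-approximation, using Kőnig's theorem to pass to a single-sink problem.
* *Hierarchy.* Terminals form offices, offices form regions, and the traffic crossing the boundary of each such set is bounded. For symmetric traffic, Olver and Shepherd [19] give an 8-approximation for these *tree demands*, at any depth.

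We study the common generalization, in which every set of the hierarchy has one bound on the traffic leaving it and another on the traffic entering it. We call it *hierarchical* VPN (HVPN). The results above suggest that it should have a constant-factor approximation too. We prove that it does not, under a standard complexity assumption.

### 1.1 Our Results

Let $k$ be the depth of the hierarchy and $n$ the size of the instance. The asymmetric problem of [11] is the case $k=1$.

**1.1.1 Hardness.** Our main result (Theorem 4.1) is that, for every sufficiently large fixed $k$, HVPN has no polynomial-time $c\sqrt k$-approximation unless NP ⊆ BPP. For unrestricted depth we obtain a lower bound of order $\sqrt{\log\log n/\log\log\log n}$, unless NP has randomized quasi-polynomial-time algorithms (Corollary 4.1).

We start from the vertex-cover view of [11]. Each terminal buys a set of edges, and a sender and a receiver must be joined by the union of their purchases. In our instances each sender talks to $k$ receivers, one per level. Serving any one level is easy to approximate. The difficulty is to choose one small tree for the sender that meets the purchases of all $k$ receivers.

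We arrange the levels in $\sqrt k$ rounds of $\sqrt k$ types. The receiver of a level can afford only meeting points that are reached through a vertex of that level's type. A sender therefore has two options. It can visit a new such vertex for a constant fraction of the levels, which costs $\Omega(k)$. Or it can reuse vertices from round to round, which we show is cheap only if the receivers have solved a hard constraint satisfaction problem.

**1.1.2 Approximation.** We give a randomized algorithm with expected ratio $56k(k+1)$ (Theorem 3.1). Thus every bounded depth admits a constant ratio. Unless NP ⊆ BPP, the best ratio is $k^{\Theta(1)}$. We do not determine the exponent.

**Table 1.** Bounds for HVPN. The new lower bounds need the assumptions in Section 1.1.1.

| | This paper | Prior work |
|---|---|---|
| approximation, depth $k$ | $O(k^2)$ in expectation | $O(\log n)$ [3, 7] |
| hardness, depth $k$ | $\Omega(\sqrt k)$ | APX-hard [12] |
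| hardness, any depth | $\Omega\big(\sqrt{\log\log n/\log\log\log n}\big)$ | APX-hard [12] |

### 1.2 Related Work

**1.2.1 Robust network design.** Tree embeddings [7] give an $O(\log n)$-approximation for any polytope of traffic matrices with a separation oracle; see [3]. For general polytopes the problem is hard within a polylogarithmic factor [19]. That result does not restrict the polytope to come from a hierarchy. Symmetric tree demands are studied further in [18]. We know of no earlier super-constant lower bound for tree demands with linear costs.

**1.2.2 Sampling.** Random sampling for VPN is due to Gupta, Kumar and Roughgarden [13]. Our algorithm combines the cover argument of [11] with the sampling scheme for multistage Steiner tree of Gupta, Pál, Ravi and Sinha [14] and Hayrapetyan, Swamy and Tardos [15]. Lemma 3.3 is their argument, included for completeness.

**1.2.3 Tools for the lower bound.** The game in Section 4.1 is built on the multi-prover system that Chuzhoy and Naor [4] used for metric labeling. Its pairwise form of soundness follows Feige [8]. The graph in Section 4.2 is a randomized version of the partite amalgamation of Nešetřil and Rödl [17]. Random constructions of large girth appear in the hardness proofs of Andrews [1] and of Dinitz, Kortsarz and Raz [5].

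### 1.3 Organization

Section 2 defines the problem and states the results we use. Section 3 gives the algorithm and Section 4 the lower bound. These two sections are independent.

## 2. Preliminaries

> **Hierarchical Virtual Private Network (HVPN).** We are given a connected undirected graph $G=(V,E)$ with lengths $w:E\to\mathbb Q_{\ge0}$, and a rooted tree $H$ of depth $k$. The leaves of $H$ are *terminals*, each located at a vertex of $G$. Every non-root node $v$ of $H$ has bounds $b_v^+,b_v^-\in\mathbb Q_{\ge0}\cup\{\infty\}$, which are finite at leaves. Let $W_v$ be the set of terminals under $v$. A nonnegative matrix $T$ on ordered pairs of distinct terminals is *feasible* if, for all $v$,
> $$\sum_{s\in W_v,\ r\notin W_v}T_{sr}\le b_v^+\qquad\text{and}\qquad\sum_{s\notin W_v,\ r\in W_v}T_{sr}\le b_v^-.$$
> We must choose a path $P_{sr}$ for each pair, and capacities $x_e$ with $\sum_{(s,r):\,e\in P_{sr}}T_{sr}\le x_e$ for all edges $e$ and all feasible $T$. The goal is to minimize $\sum_e w(e)x_e$.

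We write OPT for the optimum. Terminals may share a location; pendant edges of length zero would separate them. An infinite bound can be replaced by the sum of all leaf bounds.

We use two results on constraint satisfaction.

**Theorem 2.1 (Label Cover [2, 20]).** *Let $\varepsilon\in(0,1/2)$. From a 3-CNF formula of size $n_0$ one can build, in time $n_0^{O(\log(1/\varepsilon))}$, a bipartite graph, an alphabet $\Sigma$ of size $\varepsilon^{-O(1)}$, and a nonempty set of accepted label pairs for each edge. If the formula is satisfiable, some labeling is accepted on every edge. Otherwise every labeling is accepted on at most an $\varepsilon$ fraction of the edges.*

**Theorem 2.2 (Parallel repetition [16, 20]).** *Suppose a two-prover one-round game has value at most $1-\gamma$ and at most $a$ answers per question, where $a\ge2$. Then its $h$-fold repetition has value at most $\exp(-\Omega(\gamma^3h/\log a))$.*

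We also use Azuma's inequality in the following standard form. Let $Z$ be a function of independent uniformly random bijections on at most $N$ elements in total. If exchanging two images changes $Z$ by at most 2, then
$$\Pr[Z\ge \mathbb E Z+\eta N]\le\exp(-\eta^2N/8).\tag{1}$$

## 3. Approximating Hierarchical Virtual Private Network

For an inner node $u$ of $H$, call $(s,r)$ a *$u$-pair* if $u$ is the lowest common ancestor of $s$ and $r$. We regard each terminal as two objects, a sender and a receiver. The bound $b_v^+$ *covers* the senders under $v$, and $b_v^-$ covers the receivers under $v$. Fix an optimal solution $(P,x)$.

**Lemma 3.1.** *For each inner node $u$ and edge $e$ there is a set of bounds strictly below $u$, of total value $x_{u,e}$, that covers an end of every $u$-pair routed through $e$. The values $x_{u,e}$ over the nodes $u$ of any one depth sum to at most $x_e$.*

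*Proof.* Let $x_{u,e}$ be the largest feasible total traffic on the $u$-pairs routed through $e$. This is the value of a single-commodity flow. The flow descends one copy of the subtree of $u$ with capacities $b^+$, crosses an uncapacitated arc for one of these pairs, and ascends a second copy with capacities $b^-$. A minimum cut gives the required bounds.

Nodes of equal depth have disjoint subtrees, so the sum of their maximizing matrices is feasible. □

Let $j$ be a child of $u$. Define $\mathrm{out}(j)$ as the largest total amount that the senders under $j$ can emit, subject to the bounds $b^+$ at and below $j$. Define $\mathrm{in}(j)$ in the same way, and extend both additively to sets of children.

For sets $A,B$ of children, the *task* $(A,B)$ consists of the $u$-pairs with sender under $A$ and receiver under $B$. Its total traffic is at most $M=\min\{\mathrm{out}(A),\mathrm{in}(B)\}$. Pairs that can carry no traffic are routed arbitrarily, so we ignore tasks with $M=0$.

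**Lemma 3.2.** *The $u$-pairs can be split into at most seven tasks. For each task one can sample a nonempty set $Y$ of senders and receivers, called anchors, such that:*

(a) *a bound of value $b$ below $u$ covers an anchor with probability at most $3b/M$;*

(b) *for every set $X$ of senders under $A$ and receivers under $B$, the $u$-pairs within $X\cup Y$ form a connected graph on $X\cup Y$.*

*Proof.* For a set $A'$ of children, normalizing a maximum emission gives a random sender under $A'$. A bound of value $b$ covers it with probability at most $b/\mathrm{out}(A')$. Receivers are sampled in the same way. If $A\cap B=\emptyset$, one sender from $A$ and one receiver from $B$ satisfy (a) and (b).

Now take the two children of largest in-value and the child of largest out-value, and remove them one at a time. When $j$ is removed and the set $R$ remains, create the tasks $(\{j\},R)$ and $(R,\{j\})$. At the end create the task $(R,R)$. Only this last task needs a further argument.

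Sort all children of $u$ by decreasing in-value and deal them cyclically into three piles. Each pile has in-value at least $\mathrm{in}(R)/3$. In the same way, form two piles of out-value at least $\mathrm{out}(R)/2$. Sample a receiver from each of the three piles and a sender from each of the two. This gives (a).

Every sender forms a $u$-pair with at least two of the three receiver anchors, so any two senders have a common neighbor. Every receiver forms a $u$-pair with some sender anchor. This gives (b). □

For sets $X$ and $Y\ne\emptyset$ of locations, let $\mathrm{mst}(X\mid Y)$ be the least length of a forest on $X\cup Y$, in the shortest-path metric, that joins every point of $X$ to $Y$. Enlarging $Y$ does not increase it.

**Algorithm 1** (run for each task; capacities are added up).

1. Form a tree with root $o$. Below $o$, attach copies of the subtrees in $A$ with the bounds $b^+$, and copies of the subtrees in $B$ with the bounds $b^-$.
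2. Put $c(o)=M$. For any other node $v$, let $c(v)$ be the minimum of its bound and the $c$-value of its parent. Delete nodes with $c(v)=0$.
3. Define distributions $\mathcal D_v$ bottom-up. For a leaf, $\mathcal D_v$ returns that terminal. For an inner node, it selects each child $j$ independently with probability $c(j)/c(v)$, and returns the union of independent samples from the selected $\mathcal D_j$.
4. Draw the anchors and let $z$ be one of them. Independently draw $X_v\sim\mathcal D_v$ for every $v$. Let $Y_v$ consist of $z$ and the samples of the proper ancestors of $v$.
5. For every $v$, install capacity $c(v)$ on a forest attaining $\mathrm{mst}(X_v\mid Y_v)$.

Each leaf is joined to $z$ by the forests of its ancestors, itself included. Route a pair on any path within the forests of the ancestors of its two ends. The traffic of the task with an end under $v$ is at most $c(v)$, so the capacities suffice.

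**Lemma 3.3.** *The expected cost for one task is at most $(k+1)M\cdot\mathbb E\,\mathrm{mst}(X_o\mid\{z\})$.*

*Proof.* Fix an inner node $v$ and condition on $Y_v$. Write $X_v=\bigcup_jZ_j$, where $Z_j$ is the possibly empty contribution of child $j$. Let $Z_{-j}=\bigcup_{l\ne j}Z_l$. Then
$$c(j)\,\mathbb E\,\mathrm{mst}(X_j\mid X_v\cup Y_v)\le c(j)\,\mathbb E\,\mathrm{mst}(X_j\mid Z_{-j}\cup Y_v)=c(v)\,\mathbb E\,\mathrm{mst}(Z_j\mid Z_{-j}\cup Y_v).$$

Orient a forest attaining $\mathrm{mst}(X_v\mid Y_v)$ towards $Y_v$. The arcs leaving the points of $Z_j\setminus(Z_{-j}\cup Y_v)$ join $Z_j$ to $Z_{-j}\cup Y_v$. These arc sets are disjoint for different $j$. Hence the children of $v$ together pay at most what $v$ pays, in expectation. So each of the at most $k+1$ depths pays at most what the root pays. □

**Theorem 3.1.** HVPN *with depth $k$ has a randomized polynomial-time algorithm with expected ratio $56k(k+1)$.*

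*Proof.* Consider a task at $u$. By Lemma 3.2(b), the optimal paths of the $u$-pairs within $X_o\cup Y$ form a connected graph. Twice its length is an upper bound on $\mathrm{mst}(X_o\mid\{z\})$.

An edge $e$ lies in this graph only if one of the bounds from Lemma 3.1 covers a member of $X_o\cup Y$. A bound of value $b$ covers a member of $X_o$ with probability at most $b/M$, and an anchor with probability at most $3b/M$. So $e$ is used with probability at most $4x_{u,e}/M$.

By Lemma 3.3, the task costs at most $8(k+1)\sum_ew(e)x_{u,e}$ in expectation. There are at most seven tasks per node and $k$ depths of inner nodes. Lemma 3.1 now gives the claim. □

## 4. Hardness of Hierarchical Virtual Private Network

Throughout this section, $m$ is a sufficiently large integer, $k=m^2$, and $\varphi$ is a 3-CNF formula of size $n_0$. We build an instance of depth $k$ with $N$ senders. Its optimum will be at most $3mN$ if $\varphi$ is satisfiable. Otherwise it will exceed $kN/16$ with high probability.

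### 4.1 A Game with Distances

We need a game in which cheating provers give answers that are far apart, and not merely inconsistent.

**Lemma 4.1.** *Let $\delta\in(0,1/2)$. In time $n_0^{m^{O(1)}\log(1/\delta)}$ one can construct:*

* *a set $\Omega$ of tags, and maps $q_1,\dots,q_m$ from tags to questions;*
* *a set of at most $|\Omega|A$ states, with a metric that may be infinite, where $\ln A\le m^{O(1)}\ln(1/\delta)$;*
* *nonempty sets $\mathrm{St}(\omega)$ and $\mathrm{St}(q)$ of at most $A$ states, for each tag $\omega$ and each question $q$.*

*Say that two states* agree on $\omega$ *if both are within distance $m$ of a common state of $\mathrm{St}(\omega)$. Then the following hold.*

(a) *If $\varphi$ is satisfiable, there are states $\sigma(\omega)\in\mathrm{St}(\omega)$ and $\sigma(q)\in\mathrm{St}(q)$ such that $\sigma(\omega)$ and $\sigma(q_t(\omega))$ are within distance 1 for all $\omega$ and $t$.*

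(b) *If $\varphi$ is unsatisfiable, $t\ne t'$, and $f,f'$ are any maps from questions to states, then $f(q_t(\omega))$ and $f'(q_{t'}(\omega))$ agree on $\omega$ for at most a $\delta$ fraction of the tags.*

*Proof.* Put $\kappa=8m+8$ and apply Theorem 2.1 with $\varepsilon=\kappa^{-2}$.

*Strings and views.* A *string* $r$ has one Label Cover edge $e_{jl}$ for each pair $j<l$ in $\{1,\dots,\kappa\}$. Index $j$ owns its left end and index $l$ owns its right end. A *labeled string* also has an accepted label pair on each edge.

The *$j$-view* of a string, labeled or not, records the index $j$ and erases some information. In every coordinate containing $j$, it erases the end not owned by $j$, together with its label. Let $\mathcal B$ be the graph joining each labeled string to its $\kappa$ views. It has the following property:

(∗) Along a path in $\mathcal B$ that contains no $l$-view, the end owned by $j$ in coordinate $\{j,l\}$ keeps its identity and its label.

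*The basic game.* Choose $r,j,j'$ independently and uniformly. The two provers receive the $j$-view and the $j'$-view of $r$. Each answers with a vertex of $\mathcal B$ that is a labeled version of its question. They win if their answers are within distance $4m+2$.

Suppose $\varphi$ is unsatisfiable, and fix the strategies. Let $a_j$ be the first prover's answer to the $j$-view of $r$. Once the other coordinates are fixed, $a_j$ and $a_l$ depend on $e_{jl}$ only through the ends they own. So the labels they give to these ends are accepted with probability at most $\kappa^{-2}$. Hence, for at least half of the strings $r$, this label pair is rejected for every $\{j,l\}$.

Fix such an $r$ and any $j'$, and let $a'$ be the second prover's answer. For each pair $\{j,l\}$ avoiding $j'$, the view $a'$ contains an accepted label pair on $e_{jl}$. It therefore differs from $a_j$ on the end owned by $j$, or from $a_l$ on the end owned by $l$. By (∗), either every path from $a'$ to $a_j$ contains an $l$-view, or every path from $a'$ to $a_l$ contains a $j$-view. Thus
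$$\sum_{j\ne j'}\mathrm{dist}(a',a_j)\ge\binom{\kappa-1}{2}.$$
Some term is at least $(\kappa-2)/2=4m+3$. So the game has value at most $1-1/(2\kappa)$. By Theorem 2.2, its $h$-fold repetition has value at most $\delta$ for some $h=m^{O(1)}\log(1/\delta)$.

*The construction.* A tag consists of strings $r_1,\dots,r_h$ and indices $j_{t,g}\in\{1,\dots,\kappa\}$ for $t\le m$ and $g\le h$. The question $q_t$ lists the $j_{t,g}$-view of $r_g$ for every $g$. States are $h$-tuples of vertices of $\mathcal B$, and their distance is the maximum over the coordinates. The sets $\mathrm{St}(\cdot)$ consist of the labeled versions of the given strings or views. The size bounds hold with $A=|\Sigma|^{\kappa^2h}$. A labeling accepted on all edges gives (a).

For (b), note that $(q_t(\omega),q_{t'}(\omega))$ is distributed as the question pair of the repeated game. Let the provers answer $q$ by a state of $\mathrm{St}(q)$ closest to $f(q)$ and to $f'(q)$, respectively.

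Suppose $f(q_t(\omega))$ is within distance $m$ of $\sigma\in\mathrm{St}(\omega)$. Then it is within $m+1$ of $\mathrm{St}(q_t(\omega))$, so the first answer is within $2m+1$ of $\sigma$. The same holds for $f'$. Hence the provers win whenever the two states agree on $\omega$. □

We now fix the parameters:
$$D_0=k^{10k},\quad D_i=D_{i-1}^{200k},\quad \beta_i=D_i^{5k},\quad \eta_i=D_i^{-1/10}=\beta_{i-1}^{-4},\quad \Lambda=\beta_k^2,\quad\delta=\beta_k^{-6}.$$
Apply Lemma 4.1 with this $\delta$. Since $\ln(1/\delta)=30k(200k)^k\ln D_0$, for large $m$ we have
$$\ln A\le D_0^{1/4}.\tag{2}$$

### 4.2 The Skeleton

Write a *level* $i\in\{1,\dots,k\}$ as $i=(\rho-1)m+t$ with $1\le\rho,t\le m$. We call $\rho$ its *round* and $t$ its *type*.

We build bipartite graphs $\Gamma_0,\dots,\Gamma_k$ between *senders* and *variables*. Each sender is adjacent to exactly one variable of each type. The graph $\Gamma_0$ has one sender and $m$ variables. Let $N_i$ be the number of senders of $\Gamma_i$, and $|\Gamma_i|$ its number of vertices.

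We obtain $\Gamma_i$ from $\Gamma_{i-1}$ as follows, where $C$ is a large absolute integer constant.

1. Take $Q_i=(|\Gamma_{i-1}|\,|\Omega|\,\beta_k)^{Ck}$ disjoint copies of $\Gamma_{i-1}$. If $t=1$, give each copy a tag, using all tags equally often. These tagged copies, and all later copies of them, are the *blocks* of round $\rho$.
2. Call the type-$t$ variables of the $Q_i$ copies the *sockets* of level $i$. Each lies in exactly one block of round $\rho$, because type $t$ has not yet been glued in this round. Two sockets are in the same *class* if they are copies of the same variable of $\Gamma_{(\rho-1)m}$ and the tags of their blocks have the same question $q_t$.
3. The size of a class is a multiple of $Q_i/|\Omega|$, and hence of $D_i$. For each class, create new type-$t$ variables with $D_i$ slots each, with one slot per socket in total. Match sockets to slots uniformly at random. Identify each socket with the variable that owns its slot.
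4. Remove short cycles as in Lemma 4.2 below.

In $\Gamma_i$, every variable of type $t$ has degree $g_i=D_tD_{t+m}\cdots D_i\ge D_i$. All degrees are at most $D_i^2$, so every ball of radius $2k$ has at most $\beta_i$ vertices.

Let $\Gamma=\Gamma_k$ and $N=N_k$. The copies of $\Gamma_i$ inside $\Gamma$ are the *groups* of level $i$. They partition the senders, although they may share variables. We write $U_i(s)$ for the level-$i$ group of sender $s$.

In each round $\rho$, a sender has the tag $\omega$ of its block, and its type-$t$ variable has the question $q_t(\omega)$. The definition of classes makes this question well defined. For a vertex $v$, let $\mathrm{St}_\rho(v)$ be the state set of its round-$\rho$ tag or question.

**Lemma 4.2.** *Put $W=(|\Gamma_{i-1}||\Omega|D_i)^{5k}$. Step 4 can be implemented so that it moves at most $2W$ sockets within their classes and fails with probability at most $k^{-3}$. If it succeeds at all levels, then:*

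(a) *every path of at most $2k$ edges with both ends in a group lies in that group;*

(b) *$\Gamma$ has no cycle of at most $2k$ edges.*

*Proof.* Consider the bipartite multigraph between the $Q_i$ copies and the new variables, with one edge per socket. Call a cycle in it *short* if it passes through at most $2k$ copies. The expected number of cycles through $\ell\le 2k$ copies is at most
$$\big(Q_i|\Gamma_{i-1}|^2\big)^\ell\big(2D_i|\Omega|/Q_i\big)^\ell.$$
So, except with probability $k^{-3}$, there are at most $W/(4k)$ short cycles. They contain at most $W$ edges. Also, at most $W$ edges lie within distance $4k$ of any given edge.

Take a socket $x$ on a short cycle. Its class has more than $2W$ members. So it contains a socket $x'$ that lies on no short cycle and is at distance more than $4k$ from $x$. Exchange the slots of $x$ and $x'$.

A cycle through a new edge contains either an old path from an end of $x$ to an end of $x'$, or an old path between the ends of $x'$ that avoids $x'$. Such a cycle is not short. The number of short cycles has therefore dropped, and at most $W$ exchanges remove them all. In particular, no two sockets of one copy are identified.

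Suppose a path of at most $2k$ edges in $\Gamma_i$ leaves a copy and returns to it. Cut the excursion at the variables where it passes from one copy to another. These variables are distinct, and each piece has at least two edges. We obtain a closed non-backtracking walk through at most $k+1$ copies, which contains a short cycle. So no such path exists. Applying this from level $k$ downwards gives (a).

By (a), a cycle of at most $2k$ edges would lie in the level-0 group of any one of its edges. That group is a star, which gives (b). □

Let $U$ be a group and $v$ a vertex within distance $k$ of it. All paths of at most $k$ edges from $U$ to $v$ have the same last vertex in $U$. Otherwise two of them would give a path violating (a). We call this vertex the *exit* $\mathrm{ex}_U(v)$.

### 4.3 Gluing Preserves Soundness

The skeleton contains many copies of each question, and a solution may answer them differently. A sender may also search a large neighborhood for a convenient answer. We show that neither helps.

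A *marking* of $\Gamma_i$ is a set of pairs $(v,\alpha)$ with $\alpha\in\mathrm{St}_\rho(v)$, where $\rho$ is the round of $i$. It is *sparse* if it has at most $D_i^{-1/2}N_i$ marks in total and at most $\beta_k$ marks on each vertex.

The set of possible marks does not depend on the matching in Step 3, and its size is at most $(m+1)N_iA$. By (2), the number of sparse markings is at most
$$\big(e(m+1)AD_i^{1/2}\big)^{D_i^{-1/2}N_i}\le\exp(\eta_i^2N_i/32).\tag{3}$$

We need three more terms for the sockets of level $i$.

* A socket $x$ *sees* a state $\alpha$ if there is a mark $(v,\alpha)$ such that the variable of $x$ is joined to $v$ by a path of at most $k$ edges in $\Gamma_i$. The path may use no edge of the copy of $\Gamma_{i-1}$ that contains $x$.
* A *list system* assigns at most $\Lambda$ states to each class.
* A *test* $f$ assigns a set $f(x)$ of states to each socket $x$.

**Lemma 4.3.** *Let $\eta\ge\eta_i$. Let $\mathcal F$ be a family of at most $\exp(\eta^2N_i/32)$ tests, fixed before the matching of level $i$ is drawn. Suppose that, for every $f\in\mathcal F$ and every list system, at most $\mu N_i$ sockets $x$ have a state of $f(x)$ in the list of their class.*

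*Then, except with probability $k^{-3}$, the following holds if Step 4 succeeds. For every $f\in\mathcal F$ and every sparse marking, at most $k^5(\mu+\eta)N_i$ sockets $x$ see a state of $f(x)$.*

*Proof.* First consider the graph before Step 4. For a test and a marking, let $Z$ be the number of sockets in question.

Choose a *probe set* $S$ that contains each socket independently with probability $1/k$. Say that a path *uses* a socket if it contains an edge that was incident to that socket before gluing. For each slot, list the states of all marks reachable from its variable by a path of at most $k$ edges that uses no socket of $S$. Each list has at most $\beta_i\beta_k\le\Lambda$ states. Let $Z_S$ count the sockets $x\in S$ whose slot lists a state of $f(x)$.

Fix the test, the marking, $S$, and the slots of the sockets outside $S$. The lists are now fixed. In each class, the sockets of $S$ are matched uniformly to the remaining slots. The conditional expectation of $Z_S$ is therefore an average of counts for list systems, and is at most $\mu N_i$.

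An exchange of two slots changes $Z_S$ by at most 2. Apply (1) and take a union bound over tests and markings, using (3). This gives
$$\mathbb E\max Z_S\le(\mu+\eta)N_i+N_i\exp(-\eta^2N_i/16)\le(\mu+2\eta)N_i,$$
where the maximum is over tests and sparse markings.

Now fix the whole matching instead. A socket $x$ counted by $Z$ has a witnessing path that uses at most $k$ sockets, none of them $x$. So $x$ is counted by $Z_S$ with probability at least $\frac1k(1-\frac1k)^k\ge\frac1{4k}$. It follows that $\mathbb E\max Z\le4k(\mu+2\eta)N_i$. By Markov's inequality, $\max Z\le4k^4(\mu+2\eta)N_i$ except with probability $k^{-3}$.

Step 4 can add to what a socket sees only if its variable ends up within distance $k$ of the variable of a moved socket. There are at most $2W\beta_iD_i\le\eta_iN_i$ such sockets. The claim follows. □

Let $i<i'$ be levels of the same round, and suppose every group of these two levels carries a sparse marking. Call a sender $s$ *$(i,i')$-lucky* if its block in that round contains a level-$i$ socket $x$ and a level-$i'$ socket $x'$ with two properties:

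* both are within distance $k$ of $s$;
* in $U_i(s)$ and $U_{i'}(s)$ respectively, they see states that agree on the tag of the block.

**Lemma 4.4.** *Let $\varphi$ be unsatisfiable. With probability at least $1-2/k$, the construction succeeds and has the following property. For all levels $i<i'$ of one round and all sparse markings, at most $N/k^3$ senders are $(i,i')$-lucky.*

*Proof.* Fix $i<i'$, and put $\beta=\beta_{i-1}$ and $\eta=\eta_i=\beta^{-4}$. Call sockets $x$ and $x'$ of the two levels *partners* if they lie in one block and are within distance $2k$ in it. Each socket has at most $\beta$ partners. We apply Lemma 4.3 twice.

*Level $i$.* The classes of level $i'$ are named by a variable of $\Gamma_{(\rho-1)m}$ and a question. So its list systems can be enumerated before level $i$ is glued. For each such system $L'$, define a test $f_{L'}$. The set $f_{L'}(x)$ consists of the states that agree, on the tag of the block of $x$, with a state listed by $L'$ for some partner of $x$. The logarithm of the number of these tests is $(|\Gamma_{i-1}||\Omega|\beta_k)^{O(1)}$. This is at most $\eta^2N_i/32$ by the choice of $Q_i$.

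Let $L$ be a list system of level $i$. Fix two variables of $\Gamma_{(\rho-1)m}$ whose copies are partners. Their lists in $L$ and $L'$ depend only on their questions. By Lemma 4.1(b), the two lists contain an agreeing pair for at most a $\delta\Lambda^2$ fraction of the tags. All tags are equally frequent among the blocks, and there are at most $N_i$ sockets.

So Lemma 4.3 applies with $\mu=\beta\delta\Lambda^2\le\eta$. Except with probability $k^{-3}$, we obtain:

(†) For every $L'$ and every sparse marking of $\Gamma_i$, at most $2k^5\eta N_i$ sockets $x$ see a state of $f_{L'}(x)$.

*Level $i'$.* Assume (†). Every choice of sparse markings on the copies of $\Gamma_i$ that make up $\Gamma_{i'}$ defines a test $f$. The set $f(x')$ consists of the states that agree, on the tag of the block of $x'$, with a state seen by some partner of $x'$. These tests do not depend on the matching of level $i'$. By (3), there are at most $\exp(\eta^2N_{i'}/32)$ of them.

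Suppose the list of $x'$ in $L'$ meets $f(x')$. Then some partner $x$ of $x'$ sees a state of $f_{L'}(x)$. By (†), Lemma 4.3 applies with $\mu=2k^5\beta\eta$. Except with probability $k^{-3}$, at most $3k^{10}\beta\eta N_{i'}$ sockets $x'$ see a state of $f(x')$, whatever the sparse markings are.

Every lucky sender is within distance $k$ of such a socket in its own block. So the fraction of lucky senders is at most $3k^{10}\beta^2\eta\le k^{-3}$. A union bound over the pairs of levels and the $k$ executions of Step 4 completes the proof. □

### 4.4 The Instance

**The graph.** For every vertex $v$ of $\Gamma$, create a *label vertex* $(v;\alpha_1,\dots,\alpha_m)$ for each choice of states $\alpha_\rho\in\mathrm{St}_\rho(v)$. Add a vertex $s^\circ$ for each sender $s$, and one more vertex $z$. There are three kinds of edges.

* Two label vertices are joined by an edge of length 1 if they lie over adjacent vertices of $\Gamma$ and, in every round, their states are within distance 1.
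* The vertex $s^\circ$ is joined to each label vertex over $s$ by an edge of length $m$.
* The vertex $z$ is joined to each label vertex over a variable by an edge of length $k$.

Every vertex $p\ne z$ has a projection $\bar p$ in $\Gamma$, where $s^\circ$ projects to $s$.

**The hierarchy.** The inner nodes of $H$ are the groups of levels $1,\dots,k$, ordered by inclusion. Those below the root have $b^+=\infty$ and $b^-=0$. There are two kinds of leaves.

* Each sender $s$ is a leaf below $U_1(s)$. It is located at $s^\circ$ and has $(b^+,b^-)=(1,0)$.
* Each group $U$ of level $i\ge1$ has one more leaf, its *receiver*. It is located at $z$ and has $(b^+,b^-)=(0,\tau_U)$, where $\tau_U=g_i/k^2$.

The depth is $k$. A sender can send only to the receivers of its $k$ groups, and this traffic is limited only by the leaf bounds.

The capacity needed on an edge is therefore the value of a bipartite transportation problem. By the weighted form of Kőnig's theorem, it equals the least weight of a vertex cover of the pairs routed through that edge. Assign each edge to the members of its cover. It follows that OPT is the minimum of
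$$\sum_sw(E_s)+\sum_U\tau_U\,w(E_U)\tag{4}$$
over all edge sets such that $E_s\cup E_{U_i(s)}$ joins $s^\circ$ to $z$ for every sender $s$ and every level $i\ge 1$.

**Lemma 4.5.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le3mN$.*

*Proof.* Lemma 4.1(a) selects one label vertex over each vertex of $\Gamma$. Sender $s$ buys the edge from $s^\circ$ to its selected vertex, and the $m$ unit edges from there to the selected vertices of its variables. This costs $2m$.

A group of level $i$ has $N_i/g_i$ variables of the type of $i$. It buys the edges from their selected vertices to $z$. This costs $(g_i/k^2)\cdot k\cdot N/g_i=N/k$ per level. The total is $(2m+1)N$. □

**Lemma 4.6.** *If the property in Lemma 4.4 holds, then $\mathrm{OPT}>kN/16$.*

*Proof.* Suppose that some feasible edge sets make (4) at most $kN/16$. Let $V_U$ be the set of endpoints of the edges in $E_U$. All lengths are at least 1, so for each level $i$,
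$$\sum_{U\text{ of level }i}|V_U|\le k^3N/D_i.\tag{5}$$

Call $s$ *cheap* if $w(E_s)\le k/8$. At least $N/2$ senders are cheap. For a cheap sender, let $K_s$ be a spanning tree of the component of $s^\circ$ in $(V,E_s)$. It does not contain $z$. So for every level $i$ it contains a vertex $p_i(s)\in V_{U_i(s)}$.

By Lemma 4.2(b), $K_s$ projects onto a tree $\bar K_s$ in $\Gamma$. This tree contains $s$ and has at most $k/8$ edges. Define the *gate* of $s$ at level $i$ by
$$y_i(s)=\mathrm{ex}_{U_{i-1}(s)}\big(\bar p_i(s)\big).$$

**Claim 4.1.** *For all but $N/16$ cheap senders, the gate at every level $i$ is a variable of the type of $i$.*

*Proof.* Put $U=U_i(s)$ and $v=\mathrm{ex}_U(\bar p_i(s))$. The level-$(i-1)$ groups inside $U$ share only variables of the type of $i$. Suppose the gate is not such a variable. Then it lies in only one of these groups, and the path from $s$ to $\bar p_i(s)$ cannot continue from it inside $U$. Hence the gate is $v$.

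So $s$ is within distance $k$ of $v$ in the only level-$(i-1)$ group of $U$ that contains $v$. For a given $U$ and $p\in V_U$, this happens for at most $\beta_{i-1}$ senders. By (5), the total is at most $\sum_ik^3N\beta_{i-1}/D_i\le N/16$. □

Next we mark each group $U$ of level $i\ge1$ and round $\rho$. Consider every label vertex $p\in V_U$ whose projection is within distance $k$ of $U$. Put $v=\mathrm{ex}_U(\bar p)$, and add the mark $(v,\alpha)$, where $\alpha$ is a state of $\mathrm{St}_\rho(v)$ closest to the round-$\rho$ state of $p$.

To make the markings sparse, first delete all marks of any group that has more than $D_i^{-1/2}N_i$ of them. Then, in each group, delete all marks on any vertex that has more than $\beta_k$ of them.

By (5), the first deletion affects at most $k^3ND_i^{-1/2}$ senders at level $i$. The second concerns at most $k^3N/(D_i\beta_k)$ vertices, each within distance $k$ of at most $\beta_k$ senders. Summing over the levels, at most $N/16$ cheap senders $s$ lose the mark of some $p_i(s)$.

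At least $3N/8$ cheap senders therefore have gates of the right types and lose no mark. Call them *regular*.

**Claim 4.2.** *Every regular sender is $(i,i')$-lucky for two levels $i<i'$ of one round.*

*Proof.* Fix a regular sender $s$ and omit it from the notation. Call a level *clean* if its gate lies in the block of $s$ for that level's round.

Levels that are not clean have distinct gates. Indeed, suppose $y_i=y_{i'}$ with $i<i'$. The two levels have the same type, so $i$ belongs to an earlier round. Then $U_{i-1}(s)$, which contains the gate, lies inside the block of $s$ for the round of $i'$. So $i'$ is clean.

All gates are variables of $\bar K_s$, so at most $k/8$ levels are not clean. Hence some round $\rho$ has at least $m/2$ clean levels. Let $B$ be the block of $s$ in this round, and let $\omega$ be its tag.

A closed walk around $K_s$ has length at most $k/4$. So there are two clean levels $i<i'$ of round $\rho$ such that the path $R$ from $p_i$ to $p_{i'}$ in $K_s$ has length at most $(k/4)/(m/2)=m/2$.

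Since both levels are clean, $y_i$ and $y_{i'}$ are also the exits of $B$ towards $\bar p_i$ and $\bar p_{i'}$. They are distinct, because their types differ. By Lemma 4.2(a), $\bar K_s$ meets $B$ in a subtree. So the path from $\bar p_i$ to $\bar p_{i'}$ in $\bar K_s$ passes, in order, through
$$\mathrm{ex}_{U_i(s)}(\bar p_i),\qquad y_i,\qquad\text{a sender }s^*\text{ of }B,\qquad y_{i'},\qquad\mathrm{ex}_{U_{i'}(s)}(\bar p_{i'}).$$
The projection of $R$ is a walk in this tree with the same ends, so it visits all these vertices.

In particular, $R$ has at least one edge. Its length is less than $m$, so it consists of unit edges between label vertices. The round-$\rho$ states along $R$ are therefore pairwise within distance $m/2$. One of them, say $\sigma$, lies over $s^*$ and belongs to $\mathrm{St}(\omega)$.

Let $\alpha$ be the state in the mark of $p_i$. Since $R$ passes over $\mathrm{ex}_{U_i(s)}(\bar p_i)$, the state $\alpha$ is within $m/2$ of the round-$\rho$ state of $p_i$. So it is within $m$ of $\sigma$. The same holds for the state $\alpha'$ in the mark of $p_{i'}$. Thus $\alpha$ and $\alpha'$ agree on $\omega$.

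Finally, the path from $y_i$ to $\mathrm{ex}_{U_i(s)}(\bar p_i)$ lies in $U_i(s)$. By the definition of the gate, it uses no edge of $U_{i-1}(s)$. So the socket $y_i$ of $B$ sees $\alpha$. In the same way, $y_{i'}$ sees $\alpha'$. Both gates are within distance $k$ of $s$, so $s$ is lucky. □

By Lemma 4.4, at most $k^2\cdot N/k^3$ senders are lucky for some pair of levels. This is less than $3N/8$, a contradiction. □

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for every sufficiently large fixed $k$. Unless* NP ⊆ BPP*, no randomized polynomial-time algorithm has expected ratio $c\sqrt k$ for* HVPN *with depth at most $k$. This is true even if all receivers are located at one vertex and all inner bounds are $0$ or $\infty$.*

*Proof.* It suffices to treat $k=m^2$. Both $|\Omega|$ and $\beta_k$ are at most $n_0^{k^{O(k)}}$, and $|\Gamma_i|\le(|\Gamma_{i-1}||\Omega|\beta_k)^{O(k)}$. There are at most $A^m$ label vertices over each vertex of $\Gamma$. So the reduction takes time $n_0^{k^{O(k)}}$, which is polynomial for fixed $k$.

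Run an algorithm of expected ratio $m/200$ on the instance, and accept $\varphi$ if the cost is at most $kN/16$. If $\varphi$ is satisfiable and the construction succeeds, Lemma 4.5 and Markov's inequality give acceptance with probability at least $3/4$. The construction fails with probability at most $k^{-2}$. If $\varphi$ is unsatisfiable, Lemmas 4.4 and 4.6 give rejection with probability at least $1-2/k$. □

**Corollary 4.1.** HVPN *has no polynomial-time constant-factor approximation unless* NP ⊆ BPP*. For some constant $c'>0$, it has no polynomial-time $c'\sqrt{\log\log n/\log\log\log n}$-approximation unless* $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

*Proof.* The first statement is immediate. For the second, take the largest square $k$ with $k^k\le\log n_0$. The reduction then runs in quasi-polynomial time, and $k=\Omega(\log\log n/\log\log\log n)$. □

**Remark 4.1.** Two gaps remain. In terms of depth, the exponent of $k$ lies between $1/2$ and $2$. In terms of size, the bound of Corollary 4.1 is far below the $O(\log n)$ upper bound, because the degrees $D_i$ grow doubly exponentially. We do not know whether HVPN has a $(\log\log n)^{O(1)}$-approximation.
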